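# A Short Proof of the Pseudo-Dimension Bounds for Networks of Spiking Neurons with Nonlinear Synaptic Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt stated that a network of spiking neurons with $W$ parameters, depth $D$, and rational synaptic interactions of degree at most $p$ has pseudo-dimension $O(WD\log(WDp))$. We give a short, self-contained proof of the bound $2W\log(6W^{D+2}k(p+1))$, where $k$ bounds the number of distinct denominators in a membrane potential. The proof uses only calculus and linear algebra. It yields Schmitt's theorem, including its explicit constants, for all polynomial interactions, for all rational interactions on disjoint clusters, and more generally whenever $k\le W^{2D-1}$. It also yields his quadratic bound for arbitrary depth, with no condition on $k$.

The original statement does not restrict $k$, and in that generality it is false. We exhibit a single neuron with interactions of degree two whose pseudo-dimension is quadratic in $W$. The example also shows that a term of order $W\log k$ is necessary.

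**Keywords:** spiking neurons, temporal coding, sample complexity, pseudo-dimension, sign patterns

## 1 Introduction

A spiking neuron with temporal coding has two kinds of parameters. Its delays determine which incoming pulses overlap, and its weights and threshold determine which overlaps make it fire. Maass and Schmitt [8] studied the VC dimension of networks of such neurons when pulses are added linearly. Schmitt [10] allowed clusters of synapses to interact through rational functions. His main theorem bounds the pseudo-dimension of a network with $W$ parameters, depth $D$, and interactions of degree at most $p$ by

$$
2(2WD+W)\log\frac{2(2WD+W)}{e\ln 2}+2WD\log\bigl(16e^2W(p+1)\bigr)+2\bigl(W\log(2e)+D\bigr), \tag{1}
$$

which is $O(WD\log(WDp))$. Logarithms are to base 2. The recent survey [5] quotes a bound of this order for rectangular pulses. Newer work on single-spike networks [4, 11] counts regions of the input space, which is a different problem.

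The proof in [10], the only one we know of, alternates between delays and weights at every level of the network. It relies on solution set components bounds, which rest on the theorems of Sard and Bézout. We instead deal with all delays in one step, by listing the times at which each neuron could fire and fixing their order. After that, a neuron merely selects an entry from its list by means of its own weights and threshold. These selections can be counted one neuron at a time, as in a threshold circuit. The only tool needed is a crude bound on sign patterns of polynomials, which we prove in two paragraphs.

The ingredients have earlier sources. Multiplying the counts of individual neurons is the argument of Baum and Haussler [3]. Sign patterns and successive refinement of the parameter domain are used in [6] and [1]. Firing times are written as sums along paths in the arbitrary-depth proof of [10]. Our lemma is a weak form of Warren's theorem [12]. Its proof counts critical points, as Milnor does [9], after a perturbation by high even powers that is familiar from polynomial optimization [7] and real algebraic algorithms [2]. Our contribution is the short route to the depth-dependent bound, together with a correction of its statement.

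The correction is needed because a sum of many rational functions of small degree can have large degree. Without a restriction on the number of different denominators, (1) is false. We prove a bound that holds for every network of the model and implies (1) whenever that number is at most $W^{2D-1}$.

Sections 2 and 3 fix the definitions. Section 4 proves the main theorem, and Section 5 applies the same proof to arbitrary depth. The counterexample is in Section 6. Sections 7 and 8 compare the proofs and summarize.

## 2 Spiking Neurons with Nonlinear Synaptic Interactions

We use the model of [10]. A network is a finite directed acyclic graph. Its sources are the *input nodes*, its other $V$ nodes are the *neurons*, and its $E$ edges are the *synapses*. One neuron is the output. We assume that every node has a path to the output, since other nodes can be deleted. The *depth* $D$ is the largest number of edges on a path.

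Synapse $i$ has a weight $w_i\in\mathbb R$ and a delay $d_i\ge 0$, and neuron $v$ has a threshold $\theta_v\in\mathbb R$. The number of parameters is therefore $W=2E+V$. Since $V\le E$, we have $3V\le W$.

The network operates during a fixed interval $[t_0,t_1]$, and each node fires at most once. On input $x$, input node $\mu$ fires at time $x_\mu$, or is silent if $x_\mu$ lies outside the interval. Synapse $i$ is *active* at time $t$ if $w_i\neq0$ and its presynaptic node fires at a time $\tau$ with

$$
\tau+d_i\le t<\tau+d_i+1 .
$$

Each neuron $v$ has a fixed family of subsets of its incoming synapses, called *clusters*. They may overlap. For each subset $J$ of a cluster there is a fixed rational function $f_J$ of the weights in $J$, called a *synaptic interaction*, whose denominator has no real zero. Its *degree* is the degree of the numerator plus that of the denominator. When $A$ is the set of active synapses of $v$, the *membrane potential* is

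$$
R_{v,A}(w)=\sum_{I\text{ a cluster of }v} f_{I\cap A}(w). \tag{2}
$$

The neuron fires at the first time in $[t_0,t_1]$ at which its potential is at least $\theta_v$, and is silent if there is no such time. The network returns the firing time of the output neuron, or $0$ if that neuron is silent.

Throughout, $p\ge1$ bounds the degrees of the interactions, and $k\ge1$ bounds the number of distinct denominators among the terms of any one sum (2). We can take $k=1$ for polynomial interactions, however many clusters there are. Any bound on the number of clusters per neuron also serves as $k$, so $k=W$ suffices for disjoint clusters. The value $k=2^E$ is valid for every network.

Let $Q$ be the product of the distinct denominators in (2), and put

$$
g_{v,A}=Q^2\cdot(R_{v,A}-\theta_v). \tag{3}
$$

This is a polynomial of degree at most $2kp+1\le 2k(p+1)$ in the weights and the threshold of $v$. The firing condition $R_{v,A}\ge\theta_v$ is equivalent to $g_{v,A}\ge0$.

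## 3 VC Dimension and Pseudo-Dimension

Write $\operatorname{sgn}(z)=1$ for $z\ge0$ and $\operatorname{sgn}(z)=0$ for $z<0$. A class of binary functions *shatters* a set of $m$ points if it produces all $2^m$ labelings of them. Its *VC dimension* is the largest size of a shattered set.

The *pseudo-dimension* of a network is the VC dimension of the class of maps $(x,y)\mapsto\operatorname{sgn}(F(x)-y)$, where $F$ ranges over the functions that the network computes as its parameters vary. We call a pair $(x,y)$ an *example*.

## 4 Networks of Bounded Depth

**Theorem 1.** *Let $\mathcal N$ be a network of spiking neurons with $W$ parameters and depth $D$. Suppose that its interactions have degree at most $p$ and that each sum (2) has at most $k$ distinct denominators. Then the pseudo-dimension of $\mathcal N$ is at most*

$$
2W\log\bigl(6\,W^{D+2}\,k\,(p+1)\bigr),
$$

*and hence $O(WD\log W+W\log(kp))$.*

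The proof applies the following lemma once to the delays and once to each neuron.

**Lemma 2.** *Let $g_1,\dots,g_M$ be real polynomials of degree at most $q$ in $r$ variables, where $M,q\ge1$. Then $(\operatorname{sgn}g_1(z),\dots,\operatorname{sgn}g_M(z))$ takes at most $(3Mq)^r$ values as $z$ ranges over $\mathbb R^r$.*

*Proof.* Choose one point for each sign vector that occurs. Adding a small positive constant to every $g_i$ preserves the sign vectors at these points, so we may assume that no $g_i$ vanishes at any of them. Put

$$
\Delta=2Mq,\qquad G=(g_1\cdots g_M)^2,\qquad H=G-\varepsilon\sum_{j=1}^r z_j^{\Delta+2},
$$

with $\varepsilon>0$ so small that $H$ is positive at the chosen points. Since $\Delta+2$ is even and exceeds $\deg G$, we have $H(z)\to-\infty$ as $|z|\to\infty$. So for each chosen point $a$, the function $H$ attains a positive maximum on the closed set $\{z: g_i(a)g_i(z)\ge0\text{ for all }i\}$. At a maximizer we have $G>0$. The maximizer is therefore an interior point of this set and has the same sign vector as $a$. We thus obtain a set $Z$ of critical points of $H$, one for each sign vector.

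On $Z$ we have

$$
z_j^{\Delta+1}=\frac{1}{\varepsilon(\Delta+2)}\,\frac{\partial G}{\partial z_j}\qquad(j=1,\dots,r),
$$

and the right-hand side has degree less than $\Delta$. Hence any monomial with an exponent above $\Delta$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $(\Delta+1)^r$ monomials whose exponents are all at most $\Delta$. Every real function on the finite set $Z$ is the restriction of a polynomial, so these monomials span $\mathbb R^Z$. Therefore $|Z|\le(\Delta+1)^r\le(3Mq)^r$. $\square$

*Proof of Theorem 1.* Suppose that a set of $m\ge1$ examples is shattered. We partition the parameter domain into classes, each of which gives only one labeling.

For an input $x$, define the *candidate times* of each node by $T_\mu(x)=\{x_\mu\}$ for an input node $\mu$, and by

$$
T_v(x)=\{t_0\}\cup\{\varphi+d_i,\ \varphi+d_i+1 \;:\; i\text{ a synapse from some }u\text{ to }v,\ \varphi\in T_u(x)\}
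$$

for a neuron $v$. Candidate times are affine functions of the delay vector $d$. A neuron with $n$ synapses has $2n+1\le W$, so $|T_v(x)|\le W\max_u|T_u(x)|$, where $u$ ranges over its predecessors. All these sets therefore have size at most $L:=W^D$.

*Step 1: the delays.* Classify the parameter vectors according to which weights are zero and which of the inequalities

$$
\varphi(d)\ge\psi(d),\qquad \varphi,\psi\in T_v(x)\cup\{t_1,y\},
$$

hold, for all neurons $v$ and all $m$ examples $(x,y)$. Since $L\ge3$ and $3V\le W$, there are at most $mV(L+2)^2\le mWL^2$ inequalities. They are affine in the $E$ delays. By Lemma 2, the number of classes is at most

$$
2^E(3mWL^2)^E=(6mWL^2)^E .
$$

*Step 2: one neuron at a time.* Call a node $u$ *settled* on a class $C$ if, for each example $(x,y)$, either $u$ is silent throughout $C$, or there is one $\varphi\in T_u(x)$ such that $u$ fires at time $\varphi(d)$ throughout $C$. Input nodes are settled, and a settled node remains so when its class is split. We settle the neurons in topological order.

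Let $v$ have $n$ synapses, and let $C$ be a current class, so that the predecessors of $v$ are settled on $C$. Fix an example $(x,y)$. The *events* of $v$ are $t_0$ and the times $\varphi+d_i$ and $\varphi+d_i+1$, for each synapse $i$ of $v$ whose presynaptic node fires at time $\varphi$. These are at most $2n+1\le W$ members of $T_v(x)$, and they are the same members throughout $C$.

The active set of $v$ is constant from each event up to, but excluding, the next, and from the last event on. Hence $v$ fires at the earliest event in $[t_0,t_1]$ whose active set $A$ satisfies $g_{v,A}\ge0$, and is silent if there is none. By Step 1, the following do not vary within $C$: the order of the events, including ties; which events lie in $[t_0,t_1]$; and the active set at each event.

To settle $v$ it therefore suffices to split $C$ according to the signs of at most $mW$ polynomials (3), one for each example and event. Their only variables are the $n$ weights and the threshold of $v$. By Lemma 2, this splits $C$ into at most $(6mWk(p+1))^{n+1}$ classes.

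*Step 3: the count.* The exponents $n+1$ sum to $E+V$. On a final class, the output for an example $(x,y)$ is either always $0$ or always given by one candidate time, whose comparison with $y$ was fixed in Step 1. So each final class gives one labeling. Using $2E+V=W$, we get

$$
2^m\le(6mWL^2)^E\,\bigl(6mWk(p+1)\bigr)^{E+V}\le\bigl(6mWLk(p+1)\bigr)^W .
$$

With $\alpha=m/W$ and $K=6W^2Lk(p+1)$, this says $2^\alpha\le\alpha K$. If $\alpha\ge4$, then $\alpha\le2^{\alpha/2}$, and so $\alpha\le2\log K$. If $\alpha<4$, the same conclusion holds because $K\ge4$. Thus

$$
m\le2W\log\bigl(6W^2Lk(p+1)\bigr), \tag{4}
$$

which is the claim, since $L=W^D$. $\square$

**Corollary 3.** *If $k\le W^{2D-1}$, then the pseudo-dimension of $\mathcal N$ is at most (1). This covers all networks with polynomial interactions and all networks with at most $W$ clusters per neuron, in particular those with disjoint clusters. The bound $O(WD\log(WDp))$ holds whenever $k\le(WDp)^{O(D)}$.*

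*Proof.* For $k\le W^{2D-1}$, Theorem 1 gives at most

$$
2W(2D+1)\log W+2W\log\bigl(6W^D(p+1)\bigr).
$$

These two terms are at most the first and second terms of (1), respectively, because $2(2D+1)\ge e\ln2$ and $16e^2\ge6$. The third term of (1) is positive. The last assertion is immediate from Theorem 1. $\square$

## 5 Networks of Arbitrary Depth

Counting the candidate times differently removes both $D$ and $k$ from the bound.

**Theorem 4.** *Every network of spiking neurons with $W$ parameters and rational interactions of degree at most $p$ has pseudo-dimension at most*

$$
3W^2+2W\log\bigl(6W^2(p+1)\bigr).
$$

*Proof.* The derivation of (4) used only that $L\ge3$ and that $L$ bounds the size of every $T_v(x)$. A member of $T_v(x)$ arises from a possibly empty path ending at $v$. One starts with $x_\mu$ if the path begins at input node $\mu$, and with $t_0$ otherwise, and adds $d_i$ or $d_i+1$ for each synapse $i$ on the path. Each synapse is thus either unused or used in one of two ways, so we may take $L=3^E\le2^W$. Substitute this and $k=2^E\le2^{W/2}$ into (4). $\square$

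Since $W\le2\cdot2^{W/2}$, this bound is at most $4W^2+2W\log(12W(p+1))$. It therefore implies the bound $4W^2+2W\log(64W(p+1)/(\ln2)^2)+2$ of [10, Theorem 5] in full generality.

## 6 Neurons with Many Clusters

We now show that $k$ cannot be omitted from Theorem 1. As in bit-extraction arguments (see [1]), one weight stores many bits and the input selects one of them.

**Theorem 5.** *For all integers $r,s\ge1$ there is a single neuron with $W=2r+4s+1$ parameters, $rs2^{s-1}$ clusters, and interactions of degree at most two whose pseudo-dimension is at least $rs$.*

*Proof.* The synapses are $a_1,\dots,a_r$, $b_1,\dots,b_s$, and $c_1,\dots,c_s$, each with its own input node. For every $i\le r$, every $U\subseteq\{1,\dots,s\}$, and every $j\in U$, there is a cluster $I=\{a_i,b_j\}\cup\{c_l:l\in U\}$ with interaction

$$
f_I=\frac1{1+\bigl(w_{a_i}-w_{b_j}-\sum_{l\in U}w_{c_l}\bigr)^2}.
$$

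Put $f_J=0$ whenever $J$ is not a cluster, and let $[t_0,t_1]=[0,2]$. Let $x^{ij}$ be the input with value $1$ at $a_i,b_j,c_1,\dots,c_s$ and value $0$ elsewhere.

Given arbitrary sets $U_1,\dots,U_r\subseteq\{1,\dots,s\}$, set all delays to $0$ and the threshold to $1$, and let

$$
w_{b_j}=1,\qquad w_{c_l}=2^{s+l},\qquad w_{a_i}=1+\sum_{l\in U_i}2^{s+l}.
$$

Consider the input $x^{ij}$. Outside $[1,2)$ no $c_l$ is active, so the potential is $0$. During $[1,2)$ the active set is $A=\{a_i,b_j,c_1,\dots,c_s\}$. For a cluster $I$, the set $I\cap A$ is a cluster exactly when $I$ contains $a_i$ and $b_j$, and then $I\cap A=I$. The potential is therefore

$$
\sum_{U\ni j}\frac1{1+\bigl(\sum_{l\in U_i}2^{s+l}-\sum_{l\in U}2^{s+l}\bigr)^2}.
$$

If $j\in U_i$, the term $U=U_i$ equals $1$, so the neuron fires at time $1$. If $j\notin U_i$, each of the $2^{s-1}$ terms is less than $4^{-s}$, so the neuron is silent and the output is $0$. Hence the $rs$ examples $(x^{ij},1)$ are shattered. $\square$

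For $r=s$, the pseudo-dimension is at least $(W-1)^2/36$. Here $D=1$ and $p=2$, so (1) is $O(W\log W)$. Thus [10, Theorem 1] fails for large $W$ if the clusters are unrestricted.

More generally, let $\log r\le s\le r$ and take $k=rs2^{s-1}$. Then $W\le7r$ and $\log k\le3s$, so the pseudo-dimension is at least $(W\log k)/21$. The term $W\log k$ in Theorem 1 therefore has the right order, from polynomially many to exponentially many clusters.

## 7 Discussion

The proof is short for two reasons. First, the candidate times do not depend on the weights, and their number enters the bound only through its logarithm. We can therefore afford to order all of them in advance, so the induction never has to partition the delays. Depth appears only in the estimate $L=W^D$, which is why one argument serves for both bounded and arbitrary depth.

Second, Warren's theorem improves on Lemma 2 essentially by a factor $r^r$. Here that factor affects the result only by $O(W\log W)$, an amount already present in the bound. Giving it up allows a dimension count to replace solution set components bounds, regular intersections, and connected components.

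The missing dependence on $k$ in [10] comes from Lemma 2 of that paper. It asserts a bound on the number of components of the zero set of a sum of rational functions, independently of the number of terms. However, the univariate function

$$
\sum_{j=1}^k\frac1{1+(z-10j)^2}-\frac12
$$

has terms of degree at most two and changes sign at least $2k$ times. The reduction to polynomials used there needs a new variable for every term, and these variables have to be counted.

## 8 Conclusion

One elementary argument bounds the pseudo-dimension of networks of spiking neurons by $O(WD\log W+W\log(kp))$ and by $O(W^2+W\log p)$. In the first bound, the depth no longer multiplies $\log p$. For fixed depth and degree and polynomially many denominators, it is $O(W\log W)$, which matches the lower bound of Maass and Schmitt [8] for a single neuron. With exponentially many denominators, a single neuron can already have quadratic pseudo-dimension.

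## References

[1] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173, 1998.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, Berlin, second edition, 2006.

[3] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1:151–160, 1989.

[4] D. Dold, D. Elbrächter, and P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484, 2026.

[5] A. Fono, M. Singh, E. Araya, P. C. Petersen, H. Boche, and G. Kutyniok. Sustainable AI: Mathematical foundations of spiking neural networks. arXiv:2503.02013, 2025.

[6] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[7] B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *Journal of Global Optimization*, 27:1–23, 2003.

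[8] W. Maass and M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Information and Computation*, 153:26–46, 1999.

[9] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

[10] M. Schmitt. On the sample complexity of learning for networks of spiking neurons with nonlinear synaptic interactions. *Electronic Colloquium on Computational Complexity*, Report TR04-033, 2004.

[11] M. Singh, G. Montúfar, and G. Kutyniok. Polyhedral geometry of time-to-first-spike neural networks. arXiv:2609.11227, 2026.

[12] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
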